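\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathsf T}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\BB}{\boldsymbol B}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}
\title[Sampling conditions for adaptive change point tests]
{Adaptive change point tests for ergodic diffusion processes:
sharp sampling conditions and their removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cusum tests of Tonaki, Kaino and Uchida for the diffusion and drift parameters of an ergodic diffusion process have Brownian bridge limits when $n$ observations are taken at a step $h$ with $nh^2\to0$. We find their exact range of validity. Under the same conditions on the model, the diffusion statistic has this limit in every model if and only if $nh^2$ is bounded by a power of $\log n$, and the score statistic for the drift if and only if $nh^3$ is. Under a polynomial rate of ergodicity, no such restriction is needed. We then localize the statistics in space and obtain the same limits, with no rate of ergodicity, whenever $h\to0$ and $nh\to\infty$. The two tests are asymptotically independent, and their limiting power against changes of sizes $n^{-1/2}$ and $(nh)^{-1/2}$ does not depend on the step. Only Euler quasi-likelihoods are used.
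\end{abstract}
\maketitle

\section{Introduction}
Let $\{X_t\}_{t\ge0}$ be the $\RR^d$-valued solution of
\begin{align}\label{sde}
\dd X_t=b(X_t,\beta)\dd t+a(X_t,\alpha)\dd W_t,\qquad X_0=x_0 .
\end{align}
Here $W$ is a standard Wiener process in $\RR^d$, the vector $b$ and the $d\times d$ matrix $a$ are known functions, and $\theta=(\alpha,\beta)$ ranges over a compact set $\Theta=\Theta_A\times\Theta_B\subset\RR^p\times\RR^q$. The process is recorded at the times $t_i=ih$, $0\le i\le n$, and throughout the paper
\begin{align}\label{scheme}
h=h_n\to0,\qquad T=nh\to\infty .
\end{align}
The hypothesis to be tested is
\begin{align*}
H_0:\ \text{the parameter keeps one value }\theta_0=(\alpha_0,\beta_0)\in\mathrm{Int}\,\Theta\text{ on }[0,T].
\end{align*}
An adaptive test examines $\alpha$ first and $\beta$ second, with a separate statistic for each.

For a continuously observed path, tests for a change in the drift were given by Lee et al.\ (2006) and Negri and Nishiyama (2012). De Gregorio and Iacus (2008) and Iacus and Yoshida (2012) estimated a volatility change point from discrete data. In the ergodic case, Song and Lee (2009) tested the diffusion parameter with a known drift and a step confined between two powers of $n$; see also Lee (2011). Under $nh^2\to0$, Song (2020) gave a robust test for a dispersion parameter, and Negri and Nishiyama (2017) tested both parameters at once by the score method of Horv\'ath and Parzen (1994). The work closest to ours is Tonaki et al.\ (2020). They introduced the adaptive statistics for \eqref{sde} and derived their Brownian bridge limits when $nh^2\to0$. The same condition is kept by Tonaki et al.\ (2021), who estimate the change point and prove consistency against shrinking changes, and by Tonaki and Uchida (2021), who test the drift after a change in $\alpha$.

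The condition $nh^2\to0$ makes the bias of the Euler approximation negligible, and it excludes long records of moderate frequency. In estimation this bias is a real obstacle (Florens-Zmirou, 1989), and slower steps are handled by higher order expansions (Kessler, 1997; Uchida and Yoshida, 2012). We show that change point tests need no such expansions.
\begin{enumerate}
\item Under the model assumptions of Tonaki et al.\ (2020), their statistics keep their limits if $nh^2$ (for $\alpha$) or $nh^3$ (for $\beta$) is bounded by a power of $\log n$. For the diffusion statistic and the drift score statistic these conditions are also necessary: for any other step there is a model in which the size tends to one along a subsequence.
\item Under a polynomial rate of ergodicity, the same statistics are valid for every step satisfying \eqref{scheme}.
\item Spatially localized statistics are valid for every step satisfying \eqref{scheme}, with no rate of ergodicity. They can be chosen to be asymptotically equivalent to the original ones in the situations of (1) and (2), and they have the same limiting local power for all steps.
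\end{enumerate}

The reason is that the discretization bias is a function of the current state. Cusum centering removes its mean, so only the fluctuation of an additive functional remains. That a test of constancy can rest on moment conditions rather than on a correct likelihood is familiar for weakly dependent time series (Andrews, 1993). Here the difficulty is to bound the fluctuation uniformly in $h$ with no mixing rate. We use the martingale decomposition given by a Poisson equation, as in Glynn and Meyn (1996) and Pardoux and Veretennikov (2001). The equation is solved by the minorization method for the special functions of Neveu (1972) and Nummelin (1984), with constants that are uniform in $h$ and explicit in the size of the support. The counterexample rests on the classical exponential holding times of a diffusion in potential wells.

Section 2 contains the statistics and the theorems. Section 3 discusses examples, and Section 4 gives the proofs.

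\section{Main results}
Write $A=aa^\TT$, $\Delta X_i=X_{t_i}-X_{t_{i-1}}$, $y^{\otimes2}=yy^\TT$, $\jp{x}=1+\|x\|$, $f_{i-1}(\theta)=f(X_{t_{i-1}},\theta)$ and $\mu(f)=\int f\dd\mu$. A function $f$ belongs to $C^{k,l}_\uparrow$ if the derivatives $\partial_x^i\partial_\theta^jf$ with $i\le k$ and $j\le l$ are continuous and bounded by $C\jp{x}^C$ uniformly in $\theta$. The symbol $\BB_k^0$ stands for a standard Brownian bridge in $\RR^k$. Our conditions on the model are those of Tonaki et al.\ (2020).
\begin{enumerate}
\item[\textbf{[A1]}] $a$ and $b$ are Lipschitz in $x$, uniformly in $\theta$.
\item[\textbf{[A2]}] $\sup_t\EE_\theta\|X_t\|^k<\infty$ for each $k$ and each constant parameter $\theta\in\Theta$.
\item[\textbf{[A3]}] $\det A$ is bounded away from zero.
\item[\textbf{[A4]}] $a,b\in C^{4,2}_\uparrow$.
\item[\textbf{[A5]}] For each $\theta$ the process is ergodic, and its invariant law $\mu_\theta$ has moments of all orders.
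\end{enumerate}
Let $P_t$ be the transition semigroup under $\theta_0$ and put $\mu=\mu_{\theta_0}$. The following rate of ergodicity is used only where it is mentioned.
\begin{enumerate}
\item[\textbf{[M]}] For each $r\ge0$ there are $C>0$ and $\kappa>1$ such that $|P_tf(x)-\mu(f)|\le C(1+t)^{-\kappa}\jp{x}^C$ for all $t$, $x$ and all Borel $f$ with $|f|\le\jp{\cdot}^r$.
\end{enumerate}

\subsection{Test for the diffusion parameter}
The estimator is allowed a bias of order $h$.
\begin{enumerate}
\item[\textbf{[A6]}] $\hat\alpha_n-\alpha_0=O_p(n^{-1/2}+h)$.
\end{enumerate}
The statistic of Tonaki et al.\ (2020) is
\begin{align*}
\mathcal T_n^\alpha=\frac1{\sqrt{2dn}}\max_{k\le n}\Big|\sum_{i=1}^k\hat\eta_i-\frac kn\sum_{i=1}^n\hat\eta_i\Big|,
\qquad
\hat\eta_i=\tr\Big(A_{i-1}^{-1}(\hat\alpha_n)\frac{(\Delta X_i)^{\otimes2}}h\Big).
\end{align*}
For $\gamma=2,3$, consider the sampling condition
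\begin{enumerate}
\item[\textbf{[S$_\gamma$]}] $nh^\gamma=O((\log n)^k)$ for some $k\ge0$.
\end{enumerate}

\begin{thm}\label{th1}
(i) Let [A1]--[A6] hold, together with either [S$_2$] or [M]. Then, under $H_0$,
\begin{align*}
\mathcal T_n^\alpha\dto\sup_{0\le s\le1}|\BB_1^0(s)|.
\end{align*}
(ii) Let $\{h_n\}$ violate [S$_2$]. Then there are a model with $d=p=q=1$ satisfying [A1]--[A5] and a subsequence along which $\mathcal T_n^\alpha\pto\infty$ under $H_0$, for every $\Theta_A$-valued estimator.
\end{thm}

\subsection{Test for the drift parameter}
Here the requirement on $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ is
\begin{enumerate}
\item[\textbf{[A7]}] $\hat\alpha_n\pto\alpha_0$ and $\hat\beta_n-\beta_0=O_p(T^{-1/2}+h)$.
\end{enumerate}
Let $1_d=(1,\dots,1)^\TT$ and
\begin{gather*}
\hat\xi_i=1_d^\TT a_{i-1}^{-1}(\hat\alpha_n)\big(\Delta X_i-hb_{i-1}(\hat\beta_n)\big),\qquad
\hat\zeta_i=(\partial_\beta b^\TT A^{-1})_{i-1}(\hat\theta_n)\big(\Delta X_i-hb_{i-1}(\hat\beta_n)\big),\\
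\mathcal I_n=\frac1n\sum_{i=1}^n(\partial_\beta b^\TT A^{-1}\partial_\beta b)_{i-1}(\hat\theta_n),\qquad
\mathcal I_B=\mu\big((\partial_\beta b^\TT A^{-1}\partial_\beta b)(\cdot,\theta_0)\big).
\end{gather*}
The two drift statistics of Tonaki et al.\ (2020) are
\begin{align*}
\mathcal T_{1,n}^\beta=\frac1{\sqrt{dT}}\max_{k\le n}\Big|\sum_{i=1}^k\hat\xi_i-\frac kn\sum_{i=1}^n\hat\xi_i\Big|,\qquad
\mathcal T_{2,n}^\beta=\frac1{\sqrt T}\max_{k\le n}\Big\|\mathcal I_n^{-1/2}\Big(\sum_{i=1}^k\hat\zeta_i-\frac kn\sum_{i=1}^n\hat\zeta_i\Big)\Big\|.
\end{align*}
Here and below, a statistic is set to $+\infty$ when its normalizing matrix is singular.

\begin{thm}\label{th2}
(i) Let [A1]--[A5] and [A7] hold, together with either [S$_3$] or [M]. Then, under $H_0$,
\begin{align*}
\mathcal T_{1,n}^\beta\dto\sup_{0\le s\le1}|\BB_1^0(s)|,\qquad\text{and, if }\mathcal I_B>0,\qquad
\mathcal T_{2,n}^\beta\dto\sup_{0\le s\le1}\|\BB_q^0(s)\|.
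\end{align*}
(ii) Let $\{h_n\}$ violate [S$_3$]. Then there are a model with $d=p=q=1$ satisfying [A1]--[A5] and $\mathcal I_B>0$, and a subsequence along which $\mathcal T_{2,n}^\beta\pto\infty$ under $H_0$, for every $\Theta$-valued estimator.
\end{thm}

\begin{rmk}
Parts (i) contain Theorems 1--3 and Corollary 4 of Tonaki et al.\ (2020). Besides $nh^2\to0$, we drop their conditions [A9] and [A9'] for $\mathcal T_{2,n}^\beta$. These ask either for $nh^{m/(m-1)}\to\infty$ and $m+1\ge4$ derivatives in $\beta$, or for a drift that is polynomial in $\beta$. We do not claim that [S$_3$] is necessary for $\mathcal T_{1,n}^\beta$.
\end{rmk}

The adaptive Euler estimators satisfy [A6] and [A7] for every step. They are obtained by maximizing first $U_n^{(1)}$ and then $U_n^{(2)}(\cdot|\hat\alpha_n)$, where
\begin{align*}
U_n^{(1)}(\alpha)&=-\frac12\sum_{i=1}^n\Big\{h^{-1}\tr\big(A_{i-1}^{-1}(\alpha)(\Delta X_i)^{\otimes2}\big)+\log\det A_{i-1}(\alpha)\Big\},\\
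U_n^{(2)}(\beta|\alpha)&=-\frac1{2h}\sum_{i=1}^n\tr\big(A_{i-1}^{-1}(\alpha)(\Delta X_i-hb_{i-1}(\beta))^{\otimes2}\big).
\end{align*}
Put $\mathcal I_A=\big(\frac12\mu(\tr(A^{-1}\partial_{\alpha^j}A\,A^{-1}\partial_{\alpha^l}A)(\cdot,\alpha_0))\big)_{j,l}$.

\begin{prop}\label{pr1}
Let [A1]--[A5] hold, let $\Theta$ be convex, and let $\mathcal I_A$ and $\mathcal I_B$ be positive definite. Suppose that $A(\cdot,\alpha)=A(\cdot,\alpha_0)$ $\mu$-a.e.\ only for $\alpha=\alpha_0$, and that $b(\cdot,\beta)=b(\cdot,\beta_0)$ $\mu$-a.e.\ only for $\beta=\beta_0$. Then the Euler estimators satisfy [A6] and [A7] under $H_0$. The same is true under $H_{1,n}$ and [B1] of Subsection \ref{power}.
\end{prop}

\subsection{Localized tests}
The failures in Theorems \ref{th1} and \ref{th2} come from rare long stays far from the origin. We therefore discard increments that start there, and measure time by the total weight of those retained.

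Fix a smooth $\chi:\RR^d\to[0,1]$ with $\chi(x)=1$ for $\|x\|\le1$ and $\chi(x)=0$ for $\|x\|\ge2$. Put $\chi_R=\chi(\cdot/R)$, so that $\chi_\infty=1$. Let $R_n\in[1,\infty]$ be nonrandom with a limit $R_*\in[1,\infty]$. For any sequence $z=(z_i)$ define
\begin{align*}
w_i=\chi_{R_n}(X_{t_{i-1}}),\qquad N_k=\sum_{i=1}^kw_i,\qquad
\mathcal C_k[z]=\sum_{i=1}^kw_iz_i-\frac{N_k}{N_n}\sum_{i=1}^nw_iz_i\qquad(0/0=0).
\end{align*}
Take symmetric $d\times d$ matrices $\Phi^1(x,\alpha),\dots,\Phi^{p'}(x,\alpha)$ and a $q'\times d$ matrix $\Psi(x,\theta)$, all in $C_\uparrow^{1,1}$. Set
\begin{align*}
z_i^\alpha(\theta)&=\Big(\tr\big[\Phi^j_{i-1}(\alpha)\{h^{-1}(\Delta X_i)^{\otimes2}-A_{i-1}(\alpha)\}\big]\Big)_j,&
\Gamma^\alpha&=\big(2\,\tr(\Phi^jA\Phi^lA)\big)_{j,l},\\
z_i^\beta(\theta)&=h^{-1/2}\Psi_{i-1}(\theta)\{\Delta X_i-hb_{i-1}(\beta)\},&
\Gamma^\beta&=\Psi A\Psi^\TT.
\end{align*}
With $\bullet$ standing for either label $\alpha$ or $\beta$, our statistics are
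\begin{align*}
\mathcal S_n^\bullet=\frac1{\sqrt n}\max_{k\le n}\big\|(\Sigma_n^\bullet)^{-1/2}\,\mathcal C_k[z^\bullet(\hat\theta_n)]\big\|,\qquad
\Sigma_n^\bullet=\frac1n\sum_{i=1}^nw_i^2\,\Gamma^\bullet_{i-1}(\hat\theta_n).
\end{align*}
For $R_n=\infty$, the choices $\Phi=A^{-1}$, $\Psi=1_d^\TT a^{-1}$ and $\Psi=\partial_\beta b^\TT A^{-1}$ give $\mathcal T_n^\alpha$, $\mathcal T_{1,n}^\beta$ and $\mathcal T_{2,n}^\beta$. We need nondegenerate limits and a bound on the radius.
\begin{enumerate}
\item[\textbf{[A8]}] The matrices $\Sigma^\bullet=\mu(\chi_{R_*}^2\Gamma^\bullet(\cdot,\theta_0))$ are positive definite.
\item[\textbf{[L]}] $R_n<\infty$ and $R_n=O(\log\log(T\wedge h^{-1}))$.
\end{enumerate}
A constant radius satisfies [L]. Condition [A8] holds automatically for $\Phi=A^{-1}$ and $\Psi=1_d^\TT a^{-1}$, by Lemma \ref{minor} below.

\begin{thm}\label{th3}
Let [A1]--[A8] and [L] hold. Then, under $H_0$ and for every step satisfying \eqref{scheme},
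\begin{align*}
(\mathcal S_n^\alpha,\mathcal S_n^\beta)\dto
\Big(\sup_{0\le s\le1}\|\BB^0_{p'}(s)\|,\ \sup_{0\le s\le1}\|\tilde\BB^0_{q'}(s)\|\Big),
\end{align*}
where $\BB^0_{p'}$ and $\tilde\BB^0_{q'}$ are independent standard Brownian bridges. Suppose in addition that $R_*=\infty$. Then $\mathcal S_n^\alpha$ differs by $o_p(1)$ from its version with $R_n=\infty$ under [S$_2$] or [M], and so does $\mathcal S_n^\beta$ under [S$_3$] or [M].
\end{thm}

In particular, running the two tests at levels $\epsilon_1$ and $\epsilon_2$ gives the overall asymptotic level $1-(1-\epsilon_1)(1-\epsilon_2)$.

\subsection{The powers of the tests}\label{power}
Let $u^\alpha:[0,1]\to\RR^p$ and $u^\beta:[0,1]\to\RR^q$ be bounded Borel functions. The local alternatives
\begin{align*}
H_{1,n}:\ \text{the parameter at time }t\text{ is }\big(\alpha_0+n^{-1/2}u^\alpha(t/T),\ \beta_0+T^{-1/2}u^\beta(t/T)\big)
\end{align*}
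cover single, multiple and gradual changes. Under an alternative we use the analogue of [A2].
\begin{enumerate}
\item[\textbf{[B1]}] $\sup_n\sup_{t\le T}\EE\|X_t\|^k<\infty$ for each $k$.
\end{enumerate}
With all functions evaluated at $\theta_0$, put
\begin{gather*}
\mathcal J^\alpha=\big(\mu(\chi_{R_*}\tr(\Phi^j\partial_{\alpha^l}A))\big)_{j,l},\qquad
\mathcal J^\beta=\mu(\chi_{R_*}\Psi\,\partial_\beta b),\\
\delta^\bullet(s)=(\Sigma^\bullet)^{-1/2}\mathcal J^\bullet\Big(\int_0^su^\bullet(t)\dd t-s\int_0^1u^\bullet(t)\dd t\Big).
\end{gather*}

\begin{thm}\label{th4}
Let [A1]--[A5] and [A8] hold, and let [A6], [A7] and [B1] hold under $H_{1,n}$. Assume one of the following:
\begin{center}
(a) $R_n=\infty$ and [S$_2$];\qquad(b) $R_n=\infty$ and [M];\qquad(c) [L].
\end{center}
Then, under $H_{1,n}$ and with independent bridges,
\begin{align*}
(\mathcal S_n^\alpha,\mathcal S_n^\beta)\dto
\Big(\sup_{0\le s\le1}\|\BB^0_{p'}(s)+\delta^\alpha(s)\|,\ \sup_{0\le s\le1}\|\tilde\BB^0_{q'}(s)+\delta^\beta(s)\|\Big).
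\end{align*}
For $\mathcal S_n^\alpha$ alone, [A7] is not needed. For $\mathcal S_n^\beta$ alone, [A6] is not needed and [S$_3$] may replace [S$_2$].
\end{thm}

\begin{rmk}
The limit does not involve the step, and each statistic responds only to its own parameter. If $R_*=\infty$, localization costs no local power. For the score weights
\begin{align}\label{score}
\Phi^j=\tfrac12A^{-1}(\partial_{\alpha^j}A)A^{-1},\qquad\Psi=\partial_\beta b^\TT A^{-1}
\end{align}
we then have $\Sigma^\alpha=\mathcal J^\alpha=\mathcal I_A$ and $\Sigma^\beta=\mathcal J^\beta=\mathcal I_B$. The shift thus has the form found by Hjort and Koning (2002) for exact scores in regular models, and it vanishes only if $u^\bullet$ is a.e.\ constant.
\end{rmk}

Finally, let $H_1$ be the fixed alternative under which the parameter is $\theta_1$ up to time $[nt^*]h$ and $\theta_2$ afterwards, where $0<t^*<1$ and $\theta_1,\theta_2\in\mathrm{Int}\,\Theta$.
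\begin{enumerate}
\item[\textbf{[B2]}] Under $H_1$, $\hat\theta_n\pto\bar\theta=(\bar\alpha,\bar\beta)\in\mathrm{Int}\,\Theta$.
\end{enumerate}
Define
\begin{align*}
\mathcal D^\alpha(\theta)&=\frac{\big(\mu_\theta(\chi_{R_*}\tr[\Phi^j(\cdot,\bar\alpha)\{A(\cdot,\alpha)-A(\cdot,\bar\alpha)\}])\big)_j}{\mu_\theta(\chi_{R_*})},\\
\mathcal D^\beta(\theta)&=\frac{\mu_\theta\big(\chi_{R_*}\Psi(\cdot,\bar\theta)\{b(\cdot,\beta)-b(\cdot,\bar\beta)\}\big)}{\mu_\theta(\chi_{R_*})}.
\end{align*}

\begin{thm}\label{th5}
Let [A1]--[A5] hold, and let [B1] and [B2] hold under $H_1$. If $\mathcal D^\bullet(\theta_1)\ne\mathcal D^\bullet(\theta_2)$, then $\mathcal S_n^\bullet\pto\infty$ under $H_1$ for every step satisfying \eqref{scheme}.
\end{thm}

For $R_*=\infty$ and the three original weights, these are the separation conditions of Tonaki et al.\ (2020).

\section{Examples}
Suppose that [A1], [A3] and [A4] hold, that $a$ is bounded, and that $x^\TT b(x,\beta)\le C-c\|x\|^2$ for all $x$ and $\beta$, with $c>0$. For $g=(1+\|x\|^2)^k$, the generators satisfy $L_\theta g\le C_k-c_kg$ uniformly in $\theta$, with $c_k>0$. This gives [A2], and [B1] under any alternative. The minorization in Lemma \ref{minor} uses neither [A2] nor [A5]. Together with the last inequality, it yields an invariant law and a bound $|P_tf-\mu(f)|\le Ce^{-c't}g$ for $|f|\le g$ (Meyn and Tweedie, 1993, Theorem 6.1). Hence [A5] and [M] hold, and the original statistics are valid for every step, for instance for $h=1/\log n$.

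This class contains the Ornstein--Uhlenbeck process
\begin{align*}
\dd X_t=-\beta(X_t-m)\dd t+\alpha\,\dd W_t,\qquad\alpha,\beta>0,
\end{align*}
with drift parameter $(\beta,m)$. In the stationary regime the Euler estimator $T^{-1}\sum_i(\Delta X_i)^2$ of $\alpha^2$ has mean
\begin{align}\label{oubias}
\alpha^2(1-e^{-\beta h})/(\beta h)=\alpha^2\big(1-\beta h/2+O(h^2)\big).
\end{align}
When $nh^2\to\infty$, its bias is much larger than $n^{-1/2}$. Even so, $\mathcal T_n^\alpha$ has the nominal asymptotic level. A jump of $\alpha$ by $cn^{-1/2}$ at time $t^*T$ produces the shift $\delta^\alpha(s)=-\sqrt2\,c\,\alpha_0^{-1}(s\wedge t^*-st^*)$, whatever the step.

\begin{rmk}
Theorem \ref{th4} separates the two parameters for local changes. By \eqref{oubias}, a change of fixed size in $\beta$ moves the mean of $\hat\eta_i$ by an amount of order $h$. So if $nh^2\to\infty$, a rejection by the diffusion test may also be caused by a large change in the drift.

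Some confounding of this kind is unavoidable. Let $m=0$, and from some sampling time on replace $\beta$ by $\beta+c$ on the first half of each sampling interval and by $\beta-c$ on the second half. The transitions remain Gaussian with mean $e^{-\beta h}x$, and their variance becomes
\begin{align*}
\alpha^2\int_0^he^{-2\beta(h-s)+2c\min(s,h-s)}\dd s .
\end{align*}
The data therefore have exactly the same law as under a constant drift and a change of $\alpha$ by a factor $1+ch/4+O(|c|h^2)$. Consequently, when $nh^2\to\infty$, no test that keeps its level under all variations of the drift has power above its level against a jump of $\alpha$ of order $n^{-1/2}$.
\end{rmk}

\section{Proofs}
Constants $C$ and $c$ are positive, may change from line to line, and do not depend on $n$, $h$ or $R$. We take $n$ so large that $h\le1$ and $T\ge3$. An omitted parameter is $\theta_0$. We write $X^x$ for the solution with constant parameter $\theta_0$ started at $x$, and $L$ for its generator.

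In the lemmas, [A1]--[A5] hold and the observed process $X$ follows $H_{1,n}$ with [B1]. This includes $H_0$. The initial value enters only through [B1], so it may be random and depend on $n$.

Let $\EE_{i-1}$ be the conditional expectation given the past at time $t_{i-1}$, and let $\|\cdot\|_m$ be the $L^m(P)$ norm. We write $Z_i=O_*(\epsilon)$ if $\sup_{i\le n}\|Z_i\|_m\le C_m\epsilon$ for all $m$. Let $|f|_r$ be the least constant $K$ such that, for all $x$ and $y$,
\begin{align*}
|f(x)|\le K\jp{x}^r,\qquad|f(x)-f(y)|\le K(\jp{x}+\jp{y})^r\|x-y\| .
\end{align*}
From [A1] we have the standard bounds
\begin{align}\label{flow}
\|X_t^x-x\|_m\le C_m\sqrt t\,\jp{x},\qquad\|X_t^x-X_t^y\|_m\le C_m\|x-y\|\qquad(t\le2).
\end{align}
By [A1], [A3] and Cramer's rule, $\|a^{-1}(x)\|\le C\jp{x}^{d-1}$.

\begin{lem}\label{smooth}
Let $r\ge0$. For $0\le t\le2$ we have $|P_tf|_r\le C|f|_r$. For $1\le t\le2$ and Borel $f$ with $|f|\le\jp{\cdot}^r$ we have $|P_tf|_{r+d}\le C$.
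\end{lem}
\begin{proof}
The first bound follows from \eqref{flow} and the Cauchy--Schwarz inequality. For $f\in C_c^\infty$, the formula of Elworthy and Li (1994) reads
\begin{align*}
\nabla P_tf(x)=\frac1t\,\EE\Big[f(X_t^x)\int_0^t\big(a^{-1}(X_s^x)\,\partial_xX_s^x\big)^\TT\dd W_s\Big].
\end{align*}
The moments of $\partial_xX_s^x$ are bounded by \eqref{flow}. So $|f|\le\jp{\cdot}^r$ implies $\|\nabla P_tf(x)\|\le C\jp{x}^{r+d}$, and the second bound holds for such $f$. For fixed $x$ and $y$, the bound on $|P_tf(x)-P_tf(y)|$ extends to Borel $f$ by approximation in $L^1(P_t(x,\cdot)+P_t(y,\cdot))$.
\end{proof}

\begin{lem}\label{minor}
There is a probability measure $\nu$ such that
\begin{align*}
P_t(x,\cdot)\ge\exp(-CR^C)\,\nu\qquad\text{for }R\ge1,\ \|x\|\le2R,\ 2\le t\le4 .
\end{align*}
Moreover, the closed unit ball $B$ satisfies $\mu(B)>0$.
\end{lem}
\begin{proof}
Let $\dd Z_s=-C_0RZ_s\dd s+a(Z_s)\dd W_s$ with $Z_0=x$. Choose $C_1$ with $\tr A(y)\le C_1(1+\|y\|^2)$. For a large enough constant $C_0\ge C_1$, It\^o's formula gives
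\begin{align*}
\EE\|Z_s\|^2\le4R^2e^{-C_0Rs}+C_1/C_0\le1/2\qquad(s\ge1).
\end{align*}
Hence $P(Z_s\in B)\ge1/2$ for $s\ge1$. Since the drift points inward, we also have $\EE\jp{Z_s}^k\le C_kR^k$ for $s\le3$. By Girsanov's theorem, localization and lower semicontinuity, the relative entropy $H$ of the law of $Z$ with respect to that of $X^x$ on $[0,3]$ satisfies
\begin{align*}
H\le\frac12\,\EE\int_0^3\|a^{-1}(Z_s)(b(Z_s)+C_0RZ_s)\|^2\dd s\le CR^C .
\end{align*}
Restricting both laws to a single event gives $H\ge P(Z_s\in B)\log(1/P_s(x,B))-\log2$. Therefore
\begin{align}\label{steer}
P_s(x,B)\ge\exp(-CR^C)\qquad(1\le s\le3).
\end{align}
As $R$ is arbitrary, $\mu(B)=\int P_1(x,B)\mu(\dd x)>0$.

For $0\le f\in C_c^\infty$, the function $P_tf(y)$ is a nonnegative classical solution of $\partial_tv=Lv$. On bounded sets, $L$ is uniformly elliptic with bounded coefficients. The parabolic Harnack inequality (Krylov and Safonov, 1981) gives $\inf_{y\in B}P_1f(y)\ge cP_{1/2}f(0)$, with $c$ independent of $f$. Take $\nu=P_{1/2}(0,\cdot)$, and apply \eqref{steer} with $s=t-1$ and the Markov property.
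\end{proof}

Put $c_R(f)=\mu(\chi_Rf)/\mu(\chi_R)$. The denominator is at least $\mu(B)>0$.

\begin{lem}\label{poisson}
Let $r\ge0$ and $1\le R<\infty$. There are $r'$ and $C_*$, independent of $h$ and $R$, with the following property. For each $f$ with $|f|_r\le1$ there is a function $v$ such that
\begin{align}\label{poi}
v-P_hv=h\chi_R\,(f-c_R(f)),\qquad|v|_{r'}\le K_R:=\exp(C_*R^{C_*}).
\end{align}
Under [M], the same holds for $R=\infty$ with a finite constant $K_\infty$ independent of $h$.
\end{lem}
\begin{proof}
Let $R<\infty$. The Markov kernel $Q=h\sum_{j\ge0}(1+h)^{-j-1}P_{jh}$ satisfies
\begin{align}\label{res}
(I-P_h)Q=h(I-Q).
\end{align}
At least $1/h$ indices $j$ have $2\le jh\le4$, and each has weight at least $he^{-4}/2$. By Lemma \ref{minor}, the kernel
\begin{align*}
\bar Q(x,\cdot)=Q(x,\cdot)-\epsilon\chi_R(x)\nu
\end{align*}
is therefore nonnegative for some $\epsilon=\exp(-CR^C)$. Since $\epsilon\chi_R=1-\bar Q1$, telescoping gives $\sum_{j\ge0}\bar Q^j\chi_R\le1/\epsilon$. Hence $g=\sum_{j\ge0}\bar Q^j(\chi_Rf)$ converges absolutely, $|g|\le(1+2R)^r/\epsilon$, and
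\begin{align*}
g-Qg=g-\bar Qg-\epsilon\chi_R\nu(g)=\chi_R\,(f-\epsilon\nu(g)).
\end{align*}
Integrating against $\mu$ shows that $\epsilon\nu(g)=c_R(f)$. By \eqref{res}, $v=Qg$ solves the equation in \eqref{poi}, and $\sup|v|\le\exp(CR^C)$.

If $R=\infty$ and [M] holds, take $v=h\sum_{j\ge0}P_{jh}(f-\mu(f))$. It solves the equation, and $|v(x)|\le C\jp{x}^C$.

In both cases, iterate the equation $N=\lceil1/h\rceil$ times to get
\begin{align*}
v=h\sum_{j<N}P_{jh}\big(\chi_R(f-c_R(f))\big)+P_{Nh}v,\qquad1\le Nh\le2 .
\end{align*}
Since $|c_R(f)|\le C$ and $R\ge1$, we have $|\chi_R(f-c_R(f))|_r\le C$. The two parts of Lemma \ref{smooth} now give the bound on $|v|_{r'}$.
\end{proof}

We treat the two statistics together, with the notation
\begin{align*}
\begin{array}{c|cccccc}
&\vartheta&u&\sigma&Y_i&F&Gy\\\hline
\text{diffusion}&\alpha&u^\alpha&1&h^{-1}(\Delta X_i)^{\otimes2}&A&(\tr(\Phi^jy))_j\\
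\text{drift}&\beta&u^\beta&\sqrt h&h^{-1/2}\Delta X_i&b&\Psi y
\end{array}
\end{align*}
Thus $z_i(\theta)=G_{i-1}(\theta)\{Y_i-\sigma F_{i-1}(\vartheta)\}$, and $\sqrt n\,\sigma\to\infty$. Put
\begin{align*}
\tilde Y_i=Y_i-\EE_{i-1}Y_i,\quad e_i=\frac{W_{t_i}-W_{t_{i-1}}}{\sqrt h},\quad
u_i=n\int_{(i-1)/n}^{i/n}u(s)\dd s,\quad\epsilon_n=\sqrt h+T^{-1/2}.
\end{align*}
On each interval $[t_{i-1},t_i]$, let $\bar X^i$ solve \eqref{sde} with parameter $\theta_0$, the same $W$, and initial value $X_{t_{i-1}}$.

\begin{lem}\label{step}
We have $X_{t_i}-\bar X^i_{t_i}=O_*(\sqrt{h/n})$. There are functions $\omega_n$, with $\sup_n|\omega_n|_r<\infty$ for some $r$, such that
\begin{align}\label{mean}
\EE_{i-1}Y_i=\sigma\{F_{i-1}+h\,\omega_n(X_{t_{i-1}})\}+n^{-1/2}\{\partial_\vartheta F_{i-1}[u_i]+O_*(\epsilon_n)\}.
\end{align}
Up to a martingale difference of order $O_*(\epsilon_n)$, $\tilde Y_i$ equals $a_{i-1}(e_i^{\otimes2}-I_d)a_{i-1}^\TT$ in the diffusion case and $a_{i-1}e_i$ in the drift case.
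\end{lem}
\begin{proof}
Let $\varphi_x(y)$ be $(y-x)^{\otimes2}$ or $y-x$, according to the case. Two applications of Dynkin's formula give
\begin{align}\label{dynkin}
\EE\varphi_x(X_h^x)=hF(x)+h^2\omega_n(x),\qquad\omega_n(x)=\int_0^1(1-s)\,\EE[(L^2\varphi_x)(X^x_{sh})]\dd s .
\end{align}
By [A4], the function $(x,y)\mapsto L^2\varphi_x(y)$ and its gradient have polynomial growth. The bound on $|\omega_n|_r$ follows from \eqref{flow}.

Let $D_t=X_t-\bar X^i_t$, and note that $hT^{-1/2}=\sqrt{h/n}$. The Burkholder--Davis--Gundy and Gronwall inequalities give $\sup_{t_{i-1}\le t\le t_i}\|D_t\|=O_*(\sqrt{h/n})$. Insert this bound in the equation for $D$, expand $a$ and $b$ to first order in the parameter, and use $X_t-X_{t_{i-1}}=O_*(\sqrt h)$. The result is
\begin{align*}
D_{t_i}=n^{-1/2}\int_{t_{i-1}}^{t_i}\partial_\alpha a_{i-1}[u^\alpha(t/T)]\dd W_t
+\sqrt{h/n}\,\{\partial_\beta b_{i-1}[u_i^\beta]+O_*(\epsilon_n)\}.
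\end{align*}
With \eqref{dynkin}, this proves \eqref{mean} in the drift case.

For the diffusion case, $\bar\Delta_i=\bar X^i_{t_i}-X_{t_{i-1}}$ equals $\sqrt h\,a_{i-1}e_i+O_*(h)$. The It\^o isometry yields
\begin{align*}
h^{-1}\EE_{i-1}[D_{t_i}\bar\Delta_i^\TT]=n^{-1/2}\{\partial_\alpha a_{i-1}[u_i^\alpha]\,a_{i-1}^\TT+O_*(\epsilon_n)\},
\end{align*}
while $h^{-1}D_{t_i}^{\otimes2}=O_*(1/n)$. Expanding $(\bar\Delta_i+D_{t_i})^{\otimes2}$ and using \eqref{dynkin} gives \eqref{mean}. The last assertion follows from $h^{-1/2}\Delta X_i=a_{i-1}e_i+O_*(\epsilon_n)$.
\end{proof}

\begin{lem}\label{avg}
Fix $r\ge0$, $m\ge2$ and $\kappa>0$. Uniformly over $f$ with $|f|_r\le1$,
\begin{align}
\Big\|\max_{k\le n}\Big|\frac1n\sum_{i=1}^k\chi_R(X_{t_{i-1}})(f_{i-1}-c_R(f))\Big|\Big\|_m&\le CK_RT^{-1/2},\label{loc}\\
\Big\|\max_{k\le n}\Big|\frac1n\sum_{i=1}^k(f_{i-1}-\mu(f))\Big|\Big\|_m&\le C(\log T)^{-\kappa}.\label{log}
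\end{align}
Here \eqref{loc} holds for $1\le R<\infty$, and under [M] also for $R=\infty$.
\end{lem}
\begin{proof}
Take $v$ from Lemma \ref{poisson}. The sum in \eqref{loc}, multiplied by $h$, equals
\begin{align*}
v(X_0)-v(X_{t_k})+\sum_{i=1}^k\{v(X_{t_i})-\EE_{i-1}v(X_{t_i})\}+\sum_{i=1}^k\EE_{i-1}[v(X_{t_i})-v(\bar X^i_{t_i})].
\end{align*}
Cut $[0,T]$ into intervals of length at most one. Then [A1] and [B1] give $\|\sup_{t\le T}\jp{X_t}^{r'}\|_m\le CT^{1/m}$, so the first two terms contribute at most $CK_R\sqrt T$. The martingale has increments $O_*(K_R\sqrt h)$, so by the Burkholder--Davis--Gundy inequality it contributes at most $CK_R\sqrt T$. By Lemma \ref{step}, the last sum contributes at most $CK_Rn\sqrt{h/n}=CK_R\sqrt T$. Dividing by $T$ proves \eqref{loc}.

For \eqref{log}, write
\begin{align*}
f-\mu(f)=\chi_R(f-c_R(f))+(1-\chi_R)(f-c_R(f))+(c_R(f)-\mu(f)).
\end{align*}
The last term is minus the $\mu$-integral of the middle one. For each $N$, the middle term is bounded by $CR^{-N}\jp{x}^{r+N}$. By \eqref{loc}, [B1] and [A5], the left side of \eqref{log} is thus at most
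\begin{align*}
C\exp(C_*R^{C_*})T^{-1/2}+C_NR^{-N}.
\end{align*}
Choose $R=(\log T)^{1/(2C_*)}$ and $N\ge2C_*\kappa$.
\end{proof}

Uniformity in the parameter comes from Sobolev's embedding, as in Yoshida (2011). Let $\Theta'\subset\Theta$ be compact and convex with nonempty interior. For $m=2(p+q)$ and $g\in C^1(\Theta')$,
\begin{align}\label{sob}
\sup_\theta\|g(\theta)\|+\sup_{\theta\ne\theta'}\frac{\|g(\theta)-g(\theta')\|}{\|\theta-\theta'\|^{1/2}}
\le C\Big(\int_{\Theta'}(\|g\|^m+\|\partial_\theta g\|^m)\dd\theta\Big)^{1/m}.
\end{align}
Call a sequence $g_n(x,\theta)$ \emph{regular} if it is $C^1$ in $\theta\in\Theta'$ and, for some $r$, $|g_n(\cdot,\theta)|_r+|\partial_\theta g_n(\cdot,\theta)|_r$ is bounded in $n$ and $\theta$. Regularity is preserved by multiplication by $\chi_{R_n}$. In cases (a), (b) and (c) of Theorem \ref{th4}, put respectively
\begin{align*}
\rho_n=(\log T)^{-\kappa}\ \ (\kappa>0\text{ arbitrary}),\qquad\rho_n=T^{-1/2},\qquad\rho_n=K_{R_n}T^{-1/2}.
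\end{align*}

\begin{lem}\label{unif}
Let $g_n$ be regular, and write $g_{n,i}(\theta)=g_n(X_{t_{i-1}},\theta)$. With suprema over $\Theta'$,
\begin{align}
\sup_\theta\max_{k\le n}\Big\|\frac1n\sum_{i=1}^k\{g_{n,i}(\theta)-\mu(g_n(\cdot,\theta))\}\Big\|&=o_p(1),\label{ulln}\\
\sup_\theta\max_{k\le n}\frac1n\big\|\mathcal C_k[(g_{n,i}(\theta))_i]\big\|&=O_p(\rho_n).\label{ucus}
\end{align}
Suppose further that the values of $g_n$ are linear maps acting on $Y_i$, and let $M_k(\theta)=n^{-1/2}\sum_{i\le k}g_{n,i}(\theta)\tilde Y_i$. Then
\begin{align}
\max_{k\le n}\Big\{\sup_\theta\|M_k(\theta)\|+\sup_{\theta\ne\theta'}\frac{\|M_k(\theta)-M_k(\theta')\|}{\|\theta-\theta'\|^{1/2}}\Big\}&=O_p(1),\label{umart}\\
\sup_\theta\Big\|\frac1{n\sigma}\sum_{i=1}^ng_{n,i}(\theta)\{Y_i-\sigma F_{i-1}(\vartheta_0)\}\Big\|&=O_p\Big(h+\frac1{\sqrt n\,\sigma}\Big).\label{ures}
\end{align}
Only \eqref{ucus} requires one of the cases (a)--(c), and in case (a) it requires only $R_n=\infty$.
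\end{lem}
\begin{proof}
The operator $\mathcal C_k$ annihilates constant sequences. Hence, for every constant vector $y$,
\begin{align*}
\max_k\|\mathcal C_k[z]\|\le2\max_k\Big\|\sum_{i\le k}w_i(z_i-y)\Big\|.
\end{align*}
For fixed $\theta$, Lemma \ref{avg} therefore gives the bounds \eqref{ulln} and \eqref{ucus} in $L^m$, both for $g_n$ and for $\partial_\theta g_n$, with constants independent of $\theta$. Apply \eqref{sob} for each $k$, move the maximum over $k$ inside the integral, and use Fubini's theorem. This proves \eqref{ulln} and \eqref{ucus}.

Since $\tilde Y_i=O_*(1)$, the variables $\max_k\|M_k(\theta)\|$ and $\max_k\|\partial_\theta M_k(\theta)\|$ are bounded in $L^m$. The same argument gives \eqref{umart}. Finally, \eqref{ures} follows from \eqref{umart} and \eqref{mean}.
\end{proof}

\begin{proof}[\bf Proofs of Theorems \ref{th1}(i), \ref{th2}(i), \ref{th3} and \ref{th4}]
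We prove Theorem \ref{th4} first. Let $\Theta'$ be a closed ball in $\Theta$ centered at $\theta_0$. When only $\mathcal S_n^\alpha$ is considered, put $\hat\beta_n=\beta_0$, which does not affect that statistic. Then $\hat\theta_n\in\Theta'$ with probability tending to one, and we work on this event. By \eqref{mean}, $z_i=z_i^{(1)}+z_i^{(2)}+z_i^{(3)}$, where
\begin{align*}
z_i^{(1)}(\theta)&=\sigma G_{i-1}(\theta)\{F_{i-1}(\vartheta_0)-F_{i-1}(\vartheta)+h\,\omega_n(X_{t_{i-1}})\},\\
z_i^{(2)}(\theta)&=G_{i-1}(\theta)\tilde Y_i,\\
z_i^{(3)}(\theta)&=n^{-1/2}G_{i-1}(\theta)\{\partial_\vartheta F_{i-1}[u_i]+O_*(\epsilon_n)\}.
\end{align*}

\textit{The bias term.} We have
\begin{align*}
z_i^{(1)}(\theta)=\sigma\Big\{h\,g_n^0(X_{t_{i-1}},\theta)-\sum_l(\vartheta-\vartheta_0)^l\,g^l(X_{t_{i-1}},\theta)\Big\},
\end{align*}
where $g_n^0=G\omega_n$ and $g^l(x,\theta)=G(x,\theta)\int_0^1\partial_{\vartheta^l}F(x,\vartheta_0+s(\vartheta-\vartheta_0))\dd s$. These functions are regular by [A4] and Lemma \ref{step}. From \eqref{ucus} and [A6] or [A7],
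\begin{align}\label{bias}
n^{-1/2}\max_k\|\mathcal C_k[z^{(1)}(\hat\theta_n)]\|
=\sqrt n\,\sigma\,(h+\|\hat\vartheta_n-\vartheta_0\|)\,O_p(\rho_n)
=O_p\big((1+\sqrt n\,\sigma h)\rho_n\big).
\end{align}
Here $(\sqrt n\,\sigma h)^2=nh^\gamma$, with $\gamma=2$ for the diffusion and $\gamma=3$ for the drift. We check that \eqref{bias} is $o_p(1)$ in each case.

In case (a), $nh^\gamma\ge1$ implies $T\ge\sqrt n$. So [S$_\gamma$] gives $nh^\gamma\le1+C(\log T)^k$, and it suffices to take $\kappa>k/2$. Note that [S$_2$] implies [S$_3$]. In cases (b) and (c), we use
\begin{align*}
(1+\sqrt n\,h)T^{-1/2}=\epsilon_n\le2(T\wedge h^{-1})^{-1/2}.
\end{align*}
This settles (b). It also settles (c), because [L] gives $K_{R_n}=(T\wedge h^{-1})^{o(1)}$.

\textit{The martingale term.} Let $M_k(\theta)=n^{-1/2}\sum_{i\le k}w_iz_i^{(2)}(\theta)$. By \eqref{umart}, $\max_k\|M_k(\hat\theta_n)-M_k(\theta_0)\|=o_p(1)$. In $M_k(\theta_0)$ we may replace $\tilde Y_i$ by its leading term from Lemma \ref{step}; by Doob's inequality the error is $O_p(\epsilon_n)$ uniformly in $k$.

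After this replacement, the summands of the two martingales have conditional covariances $n^{-1}w_i^2\Gamma^\alpha_{i-1}$ and $n^{-1}w_i^2\Gamma^\beta_{i-1}$. Their conditional cross-covariance is zero, because odd moments of $e_i$ vanish. By \eqref{ulln} and dominated convergence, the covariances summed up to $[ns]$ tend in probability to $s\Sigma^\alpha$ and $s\Sigma^\beta$. The fourth moments of the summands add up to $O(1/n)$. These are the covariance and Lyapunov conditions of the martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33). Hence the pair $(M^\alpha_{[ns]}(\theta_0),M^\beta_{[ns]}(\theta_0))$ converges weakly in the Skorohod space to independent Brownian motions with covariances $\Sigma^\alpha$ and $\Sigma^\beta$.

\textit{The shift term.} Since $G\in C^{1,1}_\uparrow$ and $\hat\theta_n$ is consistent, uniformly in $s$,
\begin{align*}
n^{-1/2}\sum_{i\le[ns]}w_iz_i^{(3)}(\hat\theta_n)=\frac1n\sum_{i\le[ns]}w_iG_{i-1}\partial_\vartheta F_{i-1}[u_i]+o_p(1).
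\end{align*}
If $u$ is a step function, \eqref{ulln} shows that the sum on the right tends in probability to $\mathcal J\int_0^su$, uniformly in $s$. That sum is linear in $u$, and its supremum over $s$ has expectation at most $C\int_0^1\|u\|$. Approximation in $L^1[0,1]$ gives the same limit for every bounded Borel $u$.

\textit{Conclusion.} By \eqref{ulln}, $\Sigma_n\pto\Sigma$ and $\sup_s|N_{[ns]}/N_n-s|\pto0$. Collecting the three terms, we obtain uniformly in $s$
\begin{align}\label{final}
n^{-1/2}\Sigma_n^{-1/2}\mathcal C_{[ns]}[z(\hat\theta_n)]=\Sigma^{-1/2}\{M_{[ns]}(\theta_0)-sM_n(\theta_0)\}+\delta(s)+o_p(1).
\end{align}
Theorem \ref{th4} follows by the continuous mapping theorem.

Under $H_0$ we have $u=0$, and [B1] follows from [A2]. Cases (a) and (b) then give Theorems \ref{th1}(i) and \ref{th2}(i), and case (c) gives the limit in Theorem \ref{th3}. For the last part of Theorem \ref{th3}, \eqref{final} holds for both versions of the statistic, with the same $\Sigma$. Their martingales differ by $n^{-1/2}\sum_{i\le k}(1-w_i)G_{i-1}\tilde Y_i$. Since $1-w_i\le\|X_{t_{i-1}}\|/R_n$, Doob's inequality shows that this is $O_p(1/R_n)$ uniformly in $k$.
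\end{proof}

\begin{proof}[\bf Proofs of Theorems \ref{th1}(ii) and \ref{th2}(ii)]
Let $\gamma\in\{2,3\}$ and suppose that [S$_\gamma$] fails. We can choose $n_1<n_2<\cdots$ such that, with $n=n_j$, $h=h_{n_j}\le1$, $T=nh$ and $x_j=\log T$,
\begin{align}\label{sub}
nh^\gamma\ge x_j^{30j},\qquad x_1\ge32,\qquad x_{j+1}\ge4x_j,\qquad12j\log x_j\le x_j .
\end{align}
Limits below are taken as $j\to\infty$, and constants do not depend on $j$.

\textit{Step 1: the model.} Put $\Lambda_j=x_j/2-3j\log x_j$. Then $x_j/4\le\Lambda_j\le x_j/2$, the sequence $\Lambda_j$ increases, and $e^{2\Lambda_j}=Tx_j^{-6j}$. Take a smooth $\phi:\RR\to[0,1]$ supported in $[0,8]$ such that
\begin{itemize}
\item $\phi=1$ at the points $1,3,5,7$;
\item the zeros of $\phi$ in $[1,7]$ are exactly $2,4,6$;
\item $\phi''(2l)=l$ for $l=1,2,3$.
\end{itemize}
Define
\begin{align*}
V_0(x)=\sum_{i\ge1}\log\Big(1+\frac{x^2}{x_i^2}\Big),\qquad
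V(x)=V_0(x)+\sum_{i\ge1}\Lambda_i\,\phi\Big(\frac{x-x_i}{\sqrt{\Lambda_i}}\Big).
\end{align*}
The $i$-th term of the last sum is supported in $[x_i,2x_i]$, and these intervals are disjoint. For $k\ge1$, $|V_0^{(k)}(x)|\le C_k\sum_i(|x|+x_i)^{-k}$, which is bounded and vanishes at infinity. So every derivative of $V$ of order at least two is bounded. Also $V\ge V_0\ge0$ and $V_0(x)/\log|x|\to\infty$ as $|x|\to\infty$. On $[0,2x_j]$, each of the first $j$ terms of $V_0$ is at most $2\log x_j$, and the others add up to less than one. Hence
\begin{align}\label{base}
e^{2V_0}\le Cx_j^{4j}\quad\text{on }[0,2x_j].
\end{align}

The model is
\begin{align*}
\dd X_t=-\beta V'(X_t)\dd t+\alpha\,\dd W_t,\qquad X_0=0,\qquad\Theta=[1/2,2]^2,\qquad\theta_0=(1,1).
\end{align*}
It satisfies [A1], [A3] and [A4]. Its scale function is unbounded in both directions, and its speed density, proportional to $\exp(-2\beta V/\alpha^2)$, has all moments. This gives [A5].

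For [A2], recall that solutions of a scalar equation with Lipschitz coefficients are ordered like their starting points. Let $\pi$ be an invariant law, and integrate $(X_t^x-x)_+^k\le(X_t^y-x)_+^k$ over $y\ge x$ against $\pi$. This gives
\begin{align}\label{comp}
\sup_t\EE(X_t^x-x)_+^k\le\frac{\int(y-x)_+^k\pi(\dd y)}{\pi([x,\infty))}.
\end{align}
The negative part is bounded in the same way, so [A2] holds. The remaining hypotheses of Proposition \ref{pr1}, including $\mathcal I_B>0$, are clear. From now on $b=-V'$.

\textit{Step 2: three long stays.} Fix $l\in\{1,2,3\}$. Let $\bar x=x_j+2l\sqrt{\Lambda_j}$ and $J=(\bar x-\sqrt{\Lambda_j},\bar x+\sqrt{\Lambda_j})$, and let $\tau$ be the hitting time of $\bar x$. The formula for mean hitting times and \eqref{base} give
\begin{align*}
\EE\tau=2\int_0^{\bar x}e^{2V(y)}\int_{-\infty}^ye^{-2V(x)}\dd x\,\dd y\le Cx_j^{1+4j}e^{2\Lambda_j}=o(T).
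\end{align*}
The function $g(x)=2\int_{\bar x}^xe^{2V(y)}\int_{\bar x}^ye^{-2V(y')}\dd y'\dd y$ satisfies $g\ge0$, $g(\bar x)=0$ and $Lg=1$. Since $\phi'$ vanishes at $2l$ and $2l\pm1$, we have $V\le V_0+C$ within distance one of $\bar x$, and $V\ge\Lambda_j-C$ within distance one of the endpoints of $J$. By \eqref{base}, $g\ge cTx_j^{-10j}$ at both endpoints. By Dynkin's formula, the process started at $\bar x$ leaves $J$ before time $s$ with probability at most $Csx_j^{10j}/T$.

Let $\ell=\lceil nx_j^{-11j}\rceil$, and let $I_l$ be the block of the $\ell$ integers following $\lceil\tau/h\rceil$. By \eqref{sub},
\begin{align}\label{len}
\ell h\ge\ell h^\gamma\to\infty,\qquad(\ell h+1)x_j^{10j}/T\to0,\qquad\frac\ell n\sqrt{nh^\gamma}\ge x_j^{4j}\to\infty .
\end{align}
Hence, with probability tending to one, $I_l\subset\{1,\dots,n\}$ and $X$ stays in $J$ from time $\tau$ to the end of the block.

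\textit{Step 3: averages over a block.} Extend $\phi$ from $[2l-1,2l+1]$ to a smooth function $\phi_l$ on $\RR$ that is positive away from $2l$ and equals $(y-2l)^2$ for large $|y|$. Put
\begin{align*}
\tilde V(x)=V_0(x)+\Lambda_j\phi_l\big((x-x_j)/\sqrt{\Lambda_j}\big),\qquad\tilde b=-\tilde V' .
\end{align*}
Let $\tilde X$ start from $\bar x$ at time $\tau$ and solve $\dd\tilde X_t=\tilde b(\tilde X_t)\dd t+\dd W_t$, with generator $\tilde L$. Since $\tilde V=V$ on $J$, Step 2 shows that $\tilde X=X$ on the block with probability tending to one.

Write $\varrho(x)=1+|x-\bar x|$. Each derivative of $\tilde b$ is bounded uniformly in $j$, and
\begin{align*}
|\tilde b|\le C\varrho,\qquad c\varrho^2-C\le\tilde V-\tilde V(\bar x)\le C\varrho^2,\qquad|\tilde b'+l|\le o(1)\varrho .
\end{align*}
The last bound holds because $\phi_l'''$ is bounded, $\Lambda_j\to\infty$, and $V_0''$ is bounded and vanishes at infinity. The second bound and \eqref{comp} give $\sup_{t\ge0}\EE\varrho(\tilde X_{\tau+t})^k\le C_k$. By the strong Markov property at $\tau$, the same bound holds at the sampling times of the block.

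Let $\av$ denote the average over $i\in I_l$, with functions evaluated at $\tilde X_{t_{i-1}}$. Then $\av[\tilde b']\pto-l$ and $\av[(\tilde b')^2]\pto l^2$. Let $f$ be $\tilde V-\tilde V(\bar x)$ or $\tilde b^2$. The increment of $f(\tilde X)$ over one step is $h\tilde Lf$, plus a martingale difference $O_*(\sqrt h)$, plus $O_*(h^2)$. Summing over the block gives
\begin{align*}
\av[\tilde Lf]=O_p\big((\ell h)^{-1/2}+h\big)=o_p(1).
\end{align*}
Now $\tilde L\tilde V=-\tilde b^2-\tilde b'/2$ and $\tilde L(\tilde b^2)=2\tilde b\tilde L\tilde b+(\tilde b')^2$. Therefore
\begin{align}\label{avs}
\av[\tilde b^2]\pto l/2,\qquad\av[\tilde b\tilde L\tilde b]\pto-l^2/2 .
\end{align}
Three applications of Dynkin's formula give, with functions evaluated at $\tilde X_{t_{i-1}}$,
\begin{align}\label{third}
\EE_{i-1}(\Delta\tilde X_i)^2=h+h^2(\tilde b^2+\tilde b')+O_*(h^3),\qquad
\EE_{i-1}\Delta\tilde X_i=h\tilde b+\tfrac12h^2\tilde L\tilde b+O_*(h^3).
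\end{align}

\textit{Step 4: divergence.} Let $\av_l$ denote the average over $I_l$ for the original process. The three blocks have the same length. So, on the event of Step 2, every real sequence $(y_i)$ satisfies
\begin{align}\label{blocks}
\max_{k\le n}\Big|\sum_{i=1}^ky_i-\frac kn\sum_{i=1}^ny_i\Big|\ge\frac\ell4\max_{l,l'}\big|\av_l[y]-\av_{l'}[y]\big| .
\end{align}

Let $\gamma=2$ and $y_i=(\Delta X_i)^2/h$. The martingale part of the block average is $O_p(\ell^{-1/2})$, which is $o_p(h)$ by \eqref{len}. Thus \eqref{avs} and \eqref{third} give
\begin{align*}
\av_l[y]=1-lh/2+o_p(h).
\end{align*}
Since $\hat\eta_i=y_i/\hat\alpha_n^2$ and $\hat\alpha_n\le2$, \eqref{blocks} shows that, with probability tending to one,
\begin{align*}
\mathcal T_n^\alpha\ge c\,\frac{\ell h}{\sqrt n}=c\,\frac\ell n\sqrt{nh^2}\to\infty .
\end{align*}

Let $\gamma=3$ and $y_i=b_{i-1}(\Delta X_i-h\hat\beta_nb_{i-1})$, so that $\hat\zeta_i=y_i/\hat\alpha_n^2$. With $\lambda_n=h(\hat\beta_n-1)$, we have $y_i=b_{i-1}(\Delta X_i-hb_{i-1})-\lambda_nb_{i-1}^2$. The martingale part of the block average of the first term is $O_p(\sqrt{h/\ell})=o_p(h^2)$. Hence
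\begin{align*}
\av_l[y]=-h^2\big(l^2/4+o_p(1)\big)-\lambda_n\big(l/2+o_p(1)\big).
\end{align*}
The leading terms of $\av_1[y]-\av_2[y]$ and $\av_2[y]-\av_3[y]$ are $3h^2/4+\lambda_n/2$ and $5h^2/4+\lambda_n/2$. They form an invertible linear function of $(h^2,\lambda_n)$. So, with probability tending to one, one of the two differences is at least $c(h^2+|\lambda_n|)\ge ch^2$ in absolute value. By \eqref{blocks}, on this event
\begin{align*}
\mathcal T_{2,n}^\beta\ge c\,\mathcal I_n^{-1/2}\frac{\ell h^2}{\sqrt T}=c\,\mathcal I_n^{-1/2}\,\frac\ell n\sqrt{nh^3}.
\end{align*}
By [A2], $\mathcal I_n=O_p(1)$. In view of \eqref{len}, $\mathcal T_{2,n}^\beta\pto\infty$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr1}]
Use \eqref{ulln} and \eqref{ures} with $\Theta'=\Theta$. Uniformly in $\theta$,
\begin{align*}
n^{-1}U_n^{(1)}(\alpha)&\pto-\tfrac12\,\mu\big(\tr(A^{-1}(\cdot,\alpha)A(\cdot,\alpha_0))+\log\det A(\cdot,\alpha)\big),\\
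T^{-1}\{U_n^{(2)}(\beta|\alpha)-U_n^{(2)}(\beta_0|\alpha)\}&\pto-\tfrac12\,\mu\big(\tr(A^{-1}(\cdot,\alpha)\{b(\cdot,\beta)-b(\cdot,\beta_0)\}^{\otimes2})\big).
\end{align*}
Both limits are continuous. By the identifiability assumptions, the first has its only maximum at $\alpha_0$, and the second, for each $\alpha$, at $\beta_0$. Hence $\hat\theta_n\pto\theta_0$.

With probability tending to one, the first order conditions hold. They read $\sum_iz_i(\hat\theta_n)=0$ for the weights \eqref{score}. By \eqref{ures},
\begin{align*}
\frac1n\sum_{i=1}^nG_{i-1}(\hat\theta_n)\{F_{i-1}(\hat\vartheta_n)-F_{i-1}(\vartheta_0)\}=O_p\Big(h+\frac1{\sqrt n\,\sigma}\Big).
\end{align*}
By Taylor's formula and \eqref{ulln}, the left side equals $(\mathcal I_A+o_p(1))(\hat\alpha_n-\alpha_0)$ in the diffusion case and $(\mathcal I_B+o_p(1))(\hat\beta_n-\beta_0)$ in the drift case. This gives [A6] and [A7].
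\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th5}]
Let $I_1=\{1,\dots,[nt^*]\}$ and $I_2=\{[nt^*]+1,\dots,n\}$. Put $\pi_1=t^*\mu_{\theta_1}(\chi_{R_*})$ and $\pi_2=(1-t^*)\mu_{\theta_2}(\chi_{R_*})$, both of which are positive by Lemma \ref{minor}. On the $j$-th segment, the lemmas apply with $\theta_j$ in place of $\theta_0$ and $u=0$. Take for $\Theta'$ a ball around $\bar\theta$. Then \eqref{ulln}, \eqref{ures} and [B2] give
\begin{align*}
\frac1n\sum_{i\in I_j}w_i\pto\pi_j,\qquad\frac1{n\sigma}\sum_{i\in I_j}w_iz_i(\hat\theta_n)\pto\pi_j\mathcal D^\bullet(\theta_j).
\end{align*}
It follows that
\begin{align*}
\frac1{n\sigma}\,\mathcal C_{[nt^*]}[z(\hat\theta_n)]\pto\frac{\pi_1\pi_2}{\pi_1+\pi_2}\{\mathcal D^\bullet(\theta_1)-\mathcal D^\bullet(\theta_2)\}\ne0 .
\end{align*}
Since $\Sigma_n^\bullet=O_p(1)$ by [B1] and $\sqrt n\,\sigma\to\infty$, we conclude that $\mathcal S_n^\bullet\pto\infty$.
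\end{proof}

\end{document}
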